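\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Lower bounds for online joint replenishment and maximum flow time with regular, random and arbitrary release dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with online scheduling on one machine, where each job has to wait for a replenishment of a common resource after its release. The cost is a fixed price per replenishment plus the maximum flow time, and the number of jobs is unknown. For unit jobs with distinct release dates, Gy\"orgyi, Kis and Tam\'asi gave a 2-competitive algorithm whose ratio tends to $\sqrt2$ if the gaps between the release dates are bounded. Their lower bound for long inputs with equal gaps is $1.015$.

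We show that for unit jobs with equal gaps the limit $\sqrt2$ cannot be improved, even by randomization. For unit jobs with independent, identically distributed (i.i.d.) gaps, we measure an algorithm by the upper limit of its ratio, almost surely. The best possible value is $\sqrt2$ if the gaps have finite mean, and $(1+\alpha)^{1/(1+\alpha)}$ if they have a regularly varying tail of index $\alpha\in(0,1)$. We construct a distribution on which no online algorithm does better than $3/2$, and prove that a single algorithm guarantees $3/2$ for all distributions. With arbitrary processing times, an asymptotic ratio of 2 is attainable for bounded and for i.i.d.\ gaps, and it is best possible for equal gaps of length at least two. If both the processing times and the release dates are arbitrary, then no deterministic algorithm has a competitive ratio below $(13+\sqrt{69})/10>2.13$.
\end{abstract}

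\section{Introduction}
In this paper, we investigate how far the known guarantees can be improved for an online problem that joins replenishment with machine scheduling. The model is due to \citet{gktb}. Jobs arrive over time, and none of them can be processed until a resource has been ordered for it. One order serves all the waiting jobs at a fixed price, so frequent orders are expensive, while rare orders increase the maximum flow time.

\citet{gkt} studied unit jobs with distinct release dates. Their algorithm is 2-competitive, and its ratio tends to $\sqrt2$ on long inputs with bounded gaps between the release dates. Three questions remain from that work. First, for long inputs with equal gaps their lower bound is only $1.015$. Second, they ask what the ratio is when the gaps are drawn from a probability distribution, and report experiments with geometric gaps in which it approaches $\sqrt2$ again. Third, they ask what happens with arbitrary processing times.

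We settle the first question by proving that $\sqrt2$ is optimal. For the second, we prove that $\sqrt2$ is the right value for every distribution with finite mean, and that smaller values are attainable for regularly varying heavy tails. This suggests that $\sqrt2$ might be attainable for every distribution. We give a counterexample, and show that the exact answer over all distributions is $3/2$. For the third question, we prove that the factor 2 survives asymptotically for bounded and for random gaps, but no deterministic algorithm achieves it on general input.

{\it Notation.\/}
In the three-field notation used by \citet{gkt}, our problem is $1|jrp,s=1,r_j|\Fmax+c_\Q$. That is, there is one machine and one resource, and we minimize the sum of the maximum flow time $\Fmax$ and the replenishment cost $c_\Q$. We write $ALG(I)$ and $OPT(I)$ for the cost of an online algorithm and of an optimal offline solution on input $I$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the replenishment price and on the other parameters that are fixed in the given argument.

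{\it Related work.\/}
For one unit job arriving in every time unit, \citet{gktb} gave a $\sqrt2$-competitive algorithm. They also proved a lower bound of $4/3$ in a model where the end of the input is not announced. \citet{gkt} proved lower bounds of $3/2$ and $4/3$ using inputs of two and three jobs. These bounds leave open how well an algorithm can do on long inputs.

Without the machine, the problem is a variant of the TCP acknowledgment problem of \citet{dooly}. \citet{albers} minimized the number of acknowledgments plus the maximum delay. Apart from integrality and the announcement of the last job, this is our problem with unit jobs. They proved that the best deterministic ratio on general input is $\pi^2/6\approx1.645$, and gave a lower bound of $3/(3-2/e)\approx1.324$ for randomized algorithms. All our upper bounds are new analyses of their Linear-Delay rule. \citet{bhore} showed that a greedy rule is 2-competitive whenever the delay cost is the maximum, over the batches, of a monotone function of a single batch. The maximum flow time with arbitrary processing times is not of this form, because unfinished work is carried from one batch to the next.

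Choosing the permitted delay for a stream of unknown length resembles multislope ski rental \citep{lotker}. Replenishment under Poisson arrivals with additive delay costs is studied by \citet{lu-stoch}. \citet{lu-batch} consider a batch machine, with the total flow time or the sum of the batch maxima as the objective.

Two devices in our lower bounds are standard: releasing a request right after each service \citep{dooly,albers}, and passing to the upper limit of a growth rate (see, e.g., \citealp{lu-batch}). For renewal theory we refer to \citet{feller}.

{\it Organization of the paper.\/}
Section~\ref{sec:form} defines the problem and lists the results. Section~\ref{sec:offline} collects bounds on the offline optimum. Section~\ref{sec:alg} contains the upper bounds, and Section~\ref{sec:lb} the lower bounds. Some open questions follow in Section~\ref{sec:concl}.

\section{Problem formulation and overview of main results}\label{sec:form}
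An input consists of $n$ jobs with integer release dates $0\le r_1<\dots<r_n$ and positive integer processing times $p_j$. We speak of \emph{unit jobs} if all $p_j=1$. Job $j$ may start at time $t$ only if some replenishment lies in $[r_j,t]$, and the machine processes one job at a time without interruption. If job $j$ completes at $C_j$, then $\Fmax=\max_j(C_j-r_j)$. A solution with $q$ replenishments costs $Kq+\Fmax$, where $K$ is a fixed positive integer. Allowing arbitrary processing times is equivalent to allowing unit jobs to share release dates \citep[Proposition~1]{gkt}.

An online algorithm learns of job $j$ and of $p_j$ at time $r_j$. As in \citet{gkt}, it is also told whether this job is the last one. Our algorithms ignore this information and act at integer times. Our lower bounds allow the algorithm to use it and to act at any time.

The \emph{gaps} of an input are the numbers $r_{j+1}-r_j$. An input is \emph{$p$-regular} if $r_j=(j-1)p$ for all $j$, and \emph{$p$-bounded} if no gap exceeds $p$. In a \emph{random input}, $r_j=X_1+\dots+X_j$, where the $X_j$ are independent copies of a positive integer random variable $X$. We say that the distribution has \emph{index} 1 if $\E X<\infty$. It has index $\alpha\in(0,1)$ if $\Prob(X>\xi x)/\Prob(X>x)\to\xi^{-\alpha}$ as $x\to\infty$, for every $\xi>0$.

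Given an infinite sequence of jobs, let $I_n$ be the input formed by its first $n$ jobs. The \emph{asymptotic ratio} of an algorithm on the sequence is
\[
\limsup_{n\to\infty}\frac{ALG(I_n)}{OPT(I_n)}.
\]
For a random input this is a random variable, which we bound almost surely. The \emph{endless run} is the run of the algorithm on the infinite sequence, where no job is announced as the last one. Before time $r_n$, the run on $I_n$ is the same as the endless run. We may assume that the endless run has finitely many replenishments in every bounded interval, since otherwise the cost is infinite for large $n$.

\paragraph{Example}
Take a $p$-regular input of unit jobs with $p$ much larger than $K$. Serving the jobs separately costs about $Kn$, and serving them in pairs costs about $Kn/2+p$. Both values equal $2p$ at $n=2p/K$. An algorithm that begins to form pairs at this point pays about $3p$ if the input ends right afterwards. For fixed $p$ this loss occurs only once, so it does not affect the asymptotic ratio. The distribution of Theorem~\ref{thm:lb32} reproduces it on infinitely many time scales.

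\medskip
Table~\ref{tab} compares the old and the new results. The first four new rows give matching lower and upper bounds. We do not claim that the bound in the last row is tight.

\begin{table}[h]
\caption{Old and new bounds. All rows except those for general input concern $n\to\infty$. The bounds for random input hold almost surely. Lower bounds marked with $^{*}$ are for deterministic algorithms.}\label{tab}
\begin{center}\small
\begin{tabular}{llccl}
\hline
Jobs & Release dates & Lower bound & Upper bound & Source\\
\hline
unit & general & $3/2^{\,*}$ & 2 & \citet{gkt}\\
unit & general, end not announced & $\pi^2/6^{\,*}$ & $\pi^2/6$ & \citet{albers}\\
unit & $p$-regular & $1.015^{\,*}$ & $\sqrt2$ & \citet{gkt}\\
\hline
unit & $p$-regular & $\sqrt2$ & $\sqrt2$ (known) & Theorem~\ref{thm:lbreg}\\
unit & random, index $\alpha$ & $(1+\alpha)^{\frac1{1+\alpha}}$ & $(1+\alpha)^{\frac1{1+\alpha}}$ & Theorems~\ref{thm:index}, \ref{thm:lbindex}\\
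unit & random, worst distribution & $3/2$ & $3/2$ & Theorems~\ref{thm:upper}, \ref{thm:lb32}\\
arbitrary & $p$-bounded with $p\ge2$, or & 2 & 2 & Proposition~\ref{prop:bounded},\\
 & random, worst distribution & & & Theorems~\ref{thm:upper}, \ref{thm:lbreg}\\
arbitrary & general & $2.13^{\,*}$ & & Theorem~\ref{thm:lbgen}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Properties of the offline optimum}\label{sec:offline}
The \emph{delay} $d_j$ of job $j$ is the time from $r_j$ to the first replenishment at or after $r_j$.

\begin{observation}\label{obs:flow}
For given replenishment times, the smallest possible maximum flow time is
\begin{equation}\label{eq:flow}
\max_{i\le j}\big(d_i+p_i+\dots+p_j-(r_j-r_i)\big).
\end{equation}
It is attained by starting the jobs in the order of their release, as early as possible.
\end{observation}
\begin{proof}
None of the jobs $i,\dots,j$ can start before $r_i+d_i$, and all of them are released by $r_j$. Hence the one that finishes last has a flow time of at least the corresponding term of \eqref{eq:flow}. In the stated schedule, $C_j=r_i+d_i+p_i+\dots+p_j$, where $i\le j$ is the last job that starts exactly at $r_i+d_i$.
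\end{proof}

Let $L(I)$ be the value of \eqref{eq:flow} when all the delays are zero, and let $F^\star$ be the maximum flow time of an optimal solution for $I$. Then $L(I)\le F^\star$, and $L(I)=1$ for unit jobs. For $x>0$, let $N(I,x)$ be the least number of intervals of the form $[t,t+x)$ that cover the release dates of $I$. This number is non-increasing in $x$. It is attained by the \emph{greedy cover}, in which each interval begins at the first uncovered release date.

\begin{lemma}\label{lem:opt}
For every input $I$ and every $x>0$,
\[
F^\star+KN(I,F^\star)\le OPT(I)\le x+L(I)+KN(I,x).
\]
In particular, $OPT(I)\le2\sqrt{Kr_n}+K+L(I)$ if $r_n>0$.
\end{lemma}
\begin{proof}
In an optimal solution, the jobs served by a replenishment at $\tau$ are released in $[\tau-F^\star+1,\tau]$. This gives the first inequality. For the second, replenish at the last release date in each interval of a minimum cover, and use Observation~\ref{obs:flow}. Finally, $N(I,x)\le r_n/x+1$, and we can take $x=\sqrt{Kr_n}$.
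\end{proof}

The next lemma says that an offline solution can prepare for a long last job at small cost, provided that the earlier jobs leave the machine some spare time.

\begin{lemma}\label{lem:long}
Let $0<\varepsilon<1$ and $C\ge0$. Suppose that $p_n=y$, that $p_j\le C$ for $j<n$, and that $p_i+\dots+p_{j-1}\le(1-\varepsilon)(r_j-r_i)+C$ for all $i<j\le n$. Then
\[
OPT(I)\le(1+\varepsilon)y+KN(I,y)+K(\varepsilon^{-2}+1)+2C.
\]
\end{lemma}
\begin{proof}
With $N(I,y)$ replenishments we make every delay at most $y$. Add replenishments at the non-negative times among $\lfloor r_n-l\varepsilon y\rfloor$, $l=0,\dots,\lfloor\varepsilon^{-2}\rfloor$. Then $d_i\le\varepsilon y$ whenever $r_n-r_i\le y/\varepsilon$. The terms of \eqref{eq:flow} with $j<n$ are at most $y+2C$. A term with $j=n$ is at most $d_i+y+C-\varepsilon(r_n-r_i)$. This is at most $(1+\varepsilon)y+C$ if $r_n-r_i\le y/\varepsilon$, and at most $y+C$ otherwise.
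\end{proof}

For a random input, put $r_0=0$ and
\[
M(x)=|\{k\ge0:r_k<x\}|,\qquad U(x)=\E M(x),\qquad W(x)=\int_0^xU(y)\,dy.
\]
Thus $U$ is the renewal function, and the number of jobs released in $[r_j,r_j+x)$ has the same distribution as $M(x)$. The first two parts of the next lemma are well known.

\begin{lemma}\label{lem:renewal}
For every distribution and all $x,y,D>0$,
\begin{enumerate}
\item[i)] $U(x+y)\le U(x)+U(y)$,
\item[ii)] $\E M(x)^4\le24\,U(x)^4$,
\item[iii)] $W(D)\ge(D-x/2)\,U(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r_k$ be the first release date that is at least $x$. All the release dates in $[x,x+y)$ lie in $[r_k,r_k+y)$, and this interval contains $U(y)$ of them in expectation. This proves $i)$.

We have $\Prob(M(x)>k)=\Prob(r_k<x)$, and by independence, $\Prob(r_{k+l}<x)\le\Prob(r_k<x)\Prob(r_l<x)$. There are $\binom{M(x)+3}{4}\ge M(x)^4/24$ quadruples of non-negative integers with sum less than $M(x)$. Therefore
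\[
\E M(x)^4/24\le\sum_{k_1,\dots,k_4\ge0}\Prob(r_{k_1+\dots+k_4}<x)\le U(x)^4,
\]
which is $ii)$.

By $i)$, $2W(x)=\int_0^x(U(y)+U(x-y))\,dy\ge xU(x)$. As $U$ is non-decreasing, $W(D)\ge W(x)+(D-x)U(x)$ for every $D$, and $iii)$ follows.
\end{proof}

We will also use the fact that for a distribution of index $\alpha\in(0,1]$,
\begin{equation}\label{eq:rv}
\lim_{x\to\infty}U(\xi x)/U(x)=\xi^\alpha\quad\text{for every }\xi>0.
\end{equation}
For $\alpha=1$ this follows from the elementary renewal theorem $U(x)/x\to1/\E X$. For $\alpha<1$ it follows from $U(x)\Prob(X>x)\to\sin(\pi\alpha)/(\pi\alpha)$, see \citet[Section~XIV.3]{feller}.

\section{Online algorithm for bounded and random input}\label{sec:alg}
Algorithm~\ref{alg} is the Linear-Delay rule of \citet{albers} in integer time. For $z=1$ and unit jobs, it is the algorithm of \citet{gkt}.

\begin{algorithm}
\caption{The algorithm $A_z$, where $z>0$}\label{alg}
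For $i=1,2,\dots$ do the following.
\begin{enumerate}
\item Wait for the first job that is not served by the first $i-1$ replenishments. Let $a_i$ be its release date.
\item Replenish at time $a_i+\lceil zKi\rceil-1$. This serves the jobs released in $[a_i,a_i+zKi)$, which form the $i^{th}$ \emph{batch}.
\end{enumerate}
Meanwhile, start the jobs in the order of their release, as early as possible.
\end{algorithm}

The replenishment times of $A_z$ do not depend on the processing times. If there are $q$ of them, then Observation~\ref{obs:flow} gives
\begin{equation}\label{eq:cost}
(1+z)Kq\le A_z(I)\le(1+z)Kq+L(I).
\end{equation}

\begin{proposition}\label{prop:bounded}
On every $p$-bounded input with arbitrary processing times, $A_1(I)\le2\,OPT(I)+2K+p$.
\end{proposition}
\begin{proof}
Since $a_{i+1}-a_i\ge Ki$, we have $r_n-r_1\ge K(q-1)^2/2$. Let $N=N(I,F^\star)$. If we extend the $N$ intervals of a cover by $p$ to the right, then they cover $[r_1,r_n]$. Hence $N(F^\star+p)\ge K(q-1)^2/2$, and the inequality of arithmetic and geometric means gives $2KN+F^\star+p\ge2K(q-1)$. By \eqref{eq:cost},
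\[
A_1(I)\le2Kq+F^\star\le2(KN+F^\star)+2K+p,
\]
and Lemma~\ref{lem:opt} completes the proof.
\end{proof}

For random input we need a law of large numbers that makes no assumption on the moments of $X$.

\begin{lemma}\label{lem:lln}
Fix a distribution and $z,\xi>0$. Let $q=q(n)$ be the number of replenishments of $A_z$ on $I_n$, and let $D=zKq$. Then $q\to\infty$, and almost surely
\[
\frac{N(I_n,\xi D)}{q}-\frac{W(D)}{D\,U(\xi D)}\to0\quad\text{as }n\to\infty.
\]
\end{lemma}
\begin{proof}
Every batch is finite, so $q\to\infty$. We use the following consequence of Markov's inequality for the fourth moment. A sum of $O(q)$ independent variables with uniformly bounded fourth moments deviates from its mean by more than a fixed positive multiple of $q$ with probability $O(q^{-2})$.

Fix $\varepsilon>0$, and regard $q$ for the moment as a given integer. Put $D=zKq$, $u=U(\xi D)$ and $s=qW(D)/(Du)$. By Lemma~\ref{lem:renewal}~$i)$, $U(D)\le\lceil1/\xi\rceil u$, and so $s=O(q)$.

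Let $M_1,M_2,\dots$ be the sizes of the batches in the endless run of $A_z$. The index of the first job of each batch is a stopping time for $(X_j)$. Therefore the $M_i$ are independent, and $M_i$ is distributed as $M(zKi)$. By monotonicity,
\[
\sum_{i<q}U(zKi)\le\frac{W(D)}{zK}=su\le\sum_{i\le q}U(zKi),
\]
and the two sums differ by $U(D)=O(u)$. By Lemma~\ref{lem:renewal}~$ii)$, the variables $M_i/u$ with $i\le q$ have bounded fourth moments. So, with probability $1-O(q^{-2})$,
\[
(s-\varepsilon q)u\le\sum_{i<q}M_i\quad\text{and}\quad\sum_{i\le q}M_i\le(s+\varepsilon q)u.
\]
In that case, every $n$ with $q(n)=q$ satisfies $(s-\varepsilon q)u<n\le(s+\varepsilon q)u$.

Now take the greedy cover of the infinite sequence by intervals of length $\xi D$. The numbers of jobs in its intervals are independent copies of $M(\xi D)$. With probability $1-O(q^{-2})$, its first $\lceil s+2\varepsilon q\rceil$ intervals contain at least $(s+\varepsilon q)u$ jobs, and, if $s\ge2\varepsilon q$, its first $\lfloor s-2\varepsilon q\rfloor$ intervals contain at most $(s-\varepsilon q)u$ jobs.

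If all these events occur, then $|N(I_n,\xi D)-s|\le2\varepsilon q+1$ for every $n$ with $q(n)=q$. By the Borel--Cantelli lemma, almost surely they occur for all large $q$. As $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For random input with any distribution, the following hold almost surely.
\begin{enumerate}
\item[i)] For unit jobs, the asymptotic ratio of $A_{1/2}$ is at most $3/2$.
\item[ii)] For arbitrary processing times, $\displaystyle\limsup_{n\to\infty}\ \sup_{p_1,\dots,p_n}A_1(I_n)/OPT(I_n)\le2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\in\{1/2,1\}$, and let $\varepsilon=1/m$ for an integer $m\ge3$. By Lemma~\ref{lem:renewal}~$iii)$, $W(D)/(DU(\xi D))\ge1-\xi/2$. Hence, by Lemma~\ref{lem:lln}, almost surely for all large $n$,
\[
N(I_n,\xi D)\ge(1-\xi/2-\varepsilon)q\quad\text{for }\xi=\varepsilon,2\varepsilon,\dots,2.
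\]
Rounding $x/D$ up to a multiple of $\varepsilon$, we get $N(I_n,x)\ge(1-x/(2D)-2\varepsilon)q$ for $0<x\le2D$. For larger $x$ this is trivial. Since $D=zKq$,
\begin{equation}\label{eq:key}
KN(I_n,x)+\frac{x}{2z}\ge(1-2\varepsilon)Kq\quad\text{for all }x>0.
\end{equation}
Note that \eqref{eq:key} does not involve the processing times. We apply it with $x=F^\star$, and use Lemma~\ref{lem:opt} and \eqref{eq:cost}.

For $z=1/2$ and unit jobs, $OPT(I_n)\ge(1-2\varepsilon)Kq$ and $A_{1/2}(I_n)\le3Kq/2+1$. For $z=1$ and any processing times,
\[
A_1(I_n)\le2Kq+F^\star\le\frac{2KN(I_n,F^\star)+F^\star}{1-2\varepsilon}+F^\star\le\frac{2\,OPT(I_n)}{1-2\varepsilon}.
\]
Letting $m\to\infty$ proves both statements.
\end{proof}

\begin{theorem}\label{thm:index}
Consider unit jobs and a distribution of index $\alpha\in(0,1]$. For $z>0$, let $v(z)=\big(z(1+\alpha)/\alpha\big)^{\alpha/(1+\alpha)}$, and let $q(n)$ be the number of replenishments of $A_z$ on $I_n$. Then almost surely
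\[
\frac{OPT(I_n)}{Kq(n)}\to v(z)\qquad\text{and}\qquad\frac{A_z(I_n)}{OPT(I_n)}\to\frac{1+z}{v(z)}.
\]
The second limit is smallest for $z=\alpha$, where it equals $(1+\alpha)^{1/(1+\alpha)}$.
\end{theorem}
\begin{proof}
By \eqref{eq:rv} and bounded convergence,
\[
\frac{W(D)}{DU(\xi D)}=\frac{U(D)}{U(\xi D)}\int_0^1\frac{U(tD)}{U(D)}\,dt\to\frac{\xi^{-\alpha}}{1+\alpha}\quad\text{as }D\to\infty.
\]
By Lemma~\ref{lem:lln}, for each fixed $\xi>0$ we therefore have, almost surely,
\[
\frac{\xi D+KN(I_n,\xi D)}{Kq}\to z\xi+\frac{\xi^{-\alpha}}{1+\alpha}.
\]
The right-hand side is minimal when $\xi^{1+\alpha}=\alpha/((1+\alpha)z)$, and its minimum is $v(z)$. With this $\xi$, Lemma~\ref{lem:opt} gives $OPT(I_n)\le(v(z)+o(1))Kq$.

In particular, $F^\star/D\le v(z)/z+1$ for large $n$. Fix $\varepsilon>0$, and round $F^\star/D$ up to a multiple $\xi$ of $\varepsilon$. Only finitely many values of $\xi$ can occur, so
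\[
OPT(I_n)\ge(\xi-\varepsilon)D+KN(I_n,\xi D)\ge(v(z)-z\varepsilon-o(1))Kq.
\]
This proves the first limit, and the second follows from \eqref{eq:cost}. Finally, the logarithmic derivative of $(1+z)/v(z)$ is $\frac1{1+z}-\frac{\alpha}{(1+\alpha)z}$, which has the sign of $z-\alpha$.
\end{proof}

Taking $z=\alpha=1$, we see that the ratio of the algorithm of \citet{gkt} tends to $\sqrt2$ almost surely whenever the gaps have finite mean. This confirms their experiments. For index $\alpha$, its ratio tends to $2(\alpha/(1+\alpha))^{\alpha/(1+\alpha)}$. As $\alpha\to0$, this value approaches 2, whereas that of $A_\alpha$ approaches 1.

\section{Lower bounds for the best competitive ratio}\label{sec:lb}
We begin with random input. The events of probability one in the next two theorems depend only on the gaps. So these theorems also apply to algorithms that know the distribution, and to every outcome of the random choices of a randomized algorithm.

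\begin{theorem}\label{thm:lb32}
Let $g_k=2^{4^k}$, and let $X$ take the values $g_0,g_1,\dots$ with $\Prob(X>g_k)=g_k^{-2}$ for all $k\ge0$. On the corresponding random input of unit jobs, almost surely every online algorithm has an asymptotic ratio of at least $3/2$.
\end{theorem}
\begin{proof}
Fix $k\ge2$, and write $h=g_{k-1}$ and $g=g_k=h^4$. Call a gap \emph{long} if it exceeds $h$, which happens with probability $h^{-2}$. The long gaps divide the jobs into \emph{clusters}. Let $E_k$ be the event that each of the first $6g$ long gaps equals $g$, and each of the first $6g$ clusters has at most $h^{5/2}$ jobs.

A long gap differs from $g$ with probability $g^{-2}/h^{-2}=h^{-6}$. A cluster has more than $h^{5/2}$ jobs with probability $(1-h^{-2})^{h^{5/2}}\le e^{-\sqrt h}$. Thus $E_k$ fails with probability at most $6h^{-2}+6h^4e^{-\sqrt h}$. These bounds have a finite sum over $k$, so almost surely $E_k$ holds for all large $k$.

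Suppose that $E_k$ holds. Then the release dates within each of the first $6g$ clusters differ by at most $h^{7/2}$. Let $t_i$ be the first release date of the $i^{th}$ cluster. For $1\le i\le6g$, let $J_i$ be the input that ends with the job released at $t_{i+1}$. An offline solution can serve the clusters of $J_i$ one by one or two by two. Therefore
\[
OPT(J_i)\le\min\{Ki,\;Ki/2+g\}+e_k,\qquad\text{where }e_k=K+2h^{7/2}+1=o(g_k).
\]
Consider the endless run of an algorithm. We distinguish two cases.
\begin{enumerate}
\item There is a replenishment in $[t_i,t_{i+1})$ for every $i\le6g$. Take $i=6g$. Then $ALG(J_i)\ge6Kg$, while $Ki/2+g\le4Kg$.
\item Otherwise, let $i$ be the first index for which there is none. On $J_i$, the algorithm replenishes at least $i-1$ times before $t_i$, and at least once more for the last job. The job released at $t_i$ waits at least $g$ time units. Hence
\[
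ALG(J_i)\ge Ki+g=\tfrac12Ki+(Ki/2+g)\ge\tfrac32\min\{Ki,\;Ki/2+g\}.
\]
\end{enumerate}
In both cases $OPT(J_i)\le\frac23ALG(J_i)+e_k$ and $ALG(J_i)\ge g_k$. So the ratio on $J_i$ is at least $3/2-o(1)$ as $k\to\infty$. The last release date of $J_i$ is at least $g_k$, so the number of its jobs tends to infinity with $k$.
\end{proof}

\begin{theorem}\label{thm:lbindex}
For unit jobs and a distribution of index $\alpha\in(0,1]$, almost surely every online algorithm has an asymptotic ratio of at least $(1+\alpha)^{1/(1+\alpha)}$.
\end{theorem}
\begin{proof}
Fix gaps for which Theorem~\ref{thm:index} holds for all rational $z>0$, and consider the endless run of an algorithm. If it never serves some job $j$, then $ALG(I_n)\ge r_n-r_j$, while $OPT(I_n)=O(\sqrt{r_n})$ by Lemma~\ref{lem:opt}, and we are done.

Otherwise, let $t_1=r_1$. Let $t_i+w_i$ be the time of the first replenishment at or after $t_i$, and let $t_{i+1}$ be the first release date after $t_i+w_i$. If $J_i$ is the input that ends with the job released at $t_{i+1}$, then $ALG(J_i)\ge Ki+w_i$.

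We compare this run with that of $A_z$, for a rational $z$. Suppose that $m\ge0$ is an integer with $w_l<zK(l+m)$ for all $l\le i$. We claim that $t_l\le a_{l+m}$ for all $l\le i+1$. This is clear for $l=1$. If it holds for some $l\le i$, then $t_l+w_l<a_{l+m}+zK(l+m)\le a_{l+m+1}$, so it holds for $l+1$. Thus $A_z$ replenishes at most $i+m+1$ times on $J_i$, and Theorem~\ref{thm:index} gives
\begin{equation}\label{eq:dom}
OPT(J_i)\le(v(z)+o(1))K(i+m+1)\quad\text{as }i\to\infty,
\end{equation}
where the $o(1)$ term does not depend on $m$. Let $\zeta=\limsup_iw_i/(Ki)$.
\begin{enumerate}
\item If $\zeta<\infty$, then for each rational $z>\zeta$ a single $m$ works for all $i$. By \eqref{eq:dom}, the asymptotic ratio is at least $(1+\zeta)/v(z)$. Let $z$ decrease to $\zeta$. For $\zeta=0$ this bound tends to infinity. For $\zeta>0$ it tends to $(1+\zeta)/v(\zeta)\ge(1+\alpha)^{1/(1+\alpha)}$.
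\item If $\zeta=\infty$, consider the indices $i$ at which $w_i/i$ exceeds all its earlier values. Along these indices $w_i/i\to\infty$, and $w_l\le w_i$ for $l\le i$. We may take $m=\lceil w_i/(zK)\rceil$, and obtain $OPT(J_i)\le(v(z)/z+o(1))w_i$. The asymptotic ratio is therefore at least $z/v(z)$, which tends to infinity with $z$.\qedhere
\end{enumerate}
\end{proof}

Next we turn to $p$-regular input, where we bound the expected cost of randomized algorithms. In an endless run, let $B_j$ be the number of jobs $i\le j$ such that there is no replenishment in $[r_i,r_j)$. So $B_1=1$. Moreover, $B_{j+1}=1$ if there is a replenishment in $[r_j,r_{j+1})$, and $B_{j+1}=B_j+1$ otherwise. For $0\le\delta<1$, define
\[
G_j=\max_{l\le j}\big(B_l-\delta(j-l)\big).
\]
Then $1\le B_j\le G_j\le j$ and $G_{j+1}\ge G_j-\delta$.

\begin{lemma}\label{lem:count}
The number of replenishments before $r_n$ is at least $(1-\delta)\sum_{j=2}^n1/G_j-\ln n$.
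\end{lemma}
\begin{proof}
Let $\Phi_j=B_j/G_j+\ln G_j$, and note that $\ln(G_{j+1}/G_j)\ge(G_{j+1}-G_j)/G_{j+1}$. If there is no replenishment in $[r_j,r_{j+1})$, then
\[
\Phi_{j+1}-\Phi_j\ge\frac{1+(1-B_j/G_j)(G_{j+1}-G_j)}{G_{j+1}}\ge\frac{1-\delta}{G_{j+1}}.
\]
If there is one, then
\[
\Phi_{j+1}-\Phi_j\ge\frac{1+G_{j+1}-G_j}{G_{j+1}}-\frac{B_j}{G_j}\ge\frac{1-\delta}{G_{j+1}}-1.
\]
Now sum over $j<n$, and use $\Phi_n-\Phi_1\le\ln n$.
\end{proof}

\begin{theorem}\label{thm:lbreg}
Fix $K$, $p$ and a randomized online algorithm.
\begin{enumerate}
\item[i)] On the $p$-regular inputs $I_n$ of unit jobs, $\limsup_n\E\,ALG(I_n)/OPT(I_n)\ge\sqrt2$.
\item[ii)] If $p\ge2$ and $c<2$, then there are arbitrarily long $p$-regular inputs $I$, with suitable processing times, for which $\E\,ALG(I)>c\cdot OPT(I)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For either of the endless runs considered below, put
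\[
H_n=p\,\E G_n+K\sum_{j=2}^n\frac1{\E G_j}.
\]
We first show that
\begin{equation}\label{eq:H}
\limsup_{n\to\infty}H_n/\sqrt{pKn}\ge2\sqrt2.
\end{equation}
Let $\lambda=\limsup_np\,\E G_n/\sqrt{pKn}$. There is nothing to prove if $\lambda=\infty$. Otherwise, for any $\lambda'>\lambda$ we have $\E G_j\le\lambda'\sqrt{Kj/p}$ for all large $j$, so the second term of $H_n$ is at least $(2/\lambda'-o(1))\sqrt{pKn}$. The upper limit in \eqref{eq:H} is thus at least $\lambda+2/\lambda'\ge2\sqrt2-(\lambda'-\lambda)$, and \eqref{eq:H} follows.

For $i)$, take $\delta=0$. We have $G_n=B_l$ for some $l\le n$, and job $l-B_l+1$ has a delay of at least $p(B_l-1)$. Hence $\Fmax\ge p(G_n-1)$. Together with Lemma~\ref{lem:count} and Jensen's inequality $\E(1/G_j)\ge1/\E G_j$, this gives $\E\,ALG(I_n)\ge H_n-K\ln n-p$. By Lemma~\ref{lem:opt}, $OPT(I_n)\le2\sqrt{pKn}+K+1$, so $i)$ follows from \eqref{eq:H}.

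For $ii)$, let $\delta=1/m$ for an integer $m\ge2$. In the infinite sequence, let $p_j=p-1$ if $m$ divides $j$, and $p_j=p$ otherwise. Then
\begin{equation}\label{eq:work}
|p_i+\dots+p_{j-1}-(p-\delta)(j-i)|\le1\quad\text{for }i\le j.
\end{equation}
Let $J_n$ be obtained from $I_n$ by changing the last processing time to $y=\lceil\sqrt{2pKn}\,\rceil$. Before $r_n$, the run on $J_n$ is the same as the endless run. Choose $l\le n$ with $G_n=B_l-\delta(n-l)$, and let $i=l-B_l+1$. Observation~\ref{obs:flow}, applied to the jobs $i,\dots,n$, yields
\begin{align*}
\Fmax&\ge p(B_l-1)-\delta(n-i)+y-1\\
&=(p-\delta)(B_l-1)-\delta(n-l)+y-1\\
&\ge(p-\delta)(G_n-1)+y-1,
\end{align*}
where the last step uses $p-\delta\ge1$. As in part $i)$, we obtain
\[
\E\,ALG(J_n)\ge(1-\delta)H_n+y-K\ln n-p-1.
\]
By \eqref{eq:work}, Lemma~\ref{lem:long} applies with $\varepsilon=\delta/p$ and $C=p$. It gives $OPT(J_n)\le(1+\delta)y+Kpn/y+O(1)$. Therefore
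\[
\limsup_{n\to\infty}\frac{\E\,ALG(J_n)}{OPT(J_n)}\ge\frac{2\sqrt2(1-\delta)+\sqrt2}{\sqrt2(1+\delta)+1/\sqrt2}=\frac{6-4\delta}{3+2\delta},
\]
which exceeds $c$ for large $m$.
\end{proof}

Finally, we show that the ratio 2 is out of reach if the release dates are also arbitrary. The adversary alternates between streams of jobs that almost fill the machine, and pauses. If the algorithm waits long during a stream, it accumulates work that will hold up a long last job. The pauses let the offline solution use one replenishment where the algorithm uses two. Let
\[
c^\star=(13+\sqrt{69})/10=2.1306\ldots
\]
be the larger root of $5c^2-13c+5$. We isolate the calculation in a lemma.

\begin{lemma}\label{lem:alg}
Let $2<c<c^\star$. There are no $\beta,\gamma\ge0$ such that, with $\sigma=\beta+\gamma$ and $\theta=\beta/\sigma$, we have $\sigma\ge4/5$ and
\begin{align}
2+\max\{2\beta,\gamma\}&\le c\,(\beta+1-\theta/2),\label{eq:A}\\
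4+\max\{3\beta,2\gamma\}&\le c\,(\beta+3-\theta/2).\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Suppose there are. As $2<c<c^\star<2.14$, we have $\mu:=c/(2(c-2))>7$ and
\[
\Delta:=(10-4c)(3-c)-(c-2)(14c-20)=-2(5c^2-13c+5)>0.
\]
The term $2\beta$ in \eqref{eq:A} gives $\beta\ge\mu\theta-1$. Recall that $\beta=\sigma\theta$ and $\gamma=\sigma(1-\theta)$. We distinguish three cases.
\begin{enumerate}
\item $\theta\le0.3$. The term $\gamma$ in \eqref{eq:A} gives $\sigma(1-(1+c)\theta)\le c-2-c\theta/2$. The coefficient of $\sigma$ is positive, so
\[
\tfrac45(1-(1+c)\theta)\le c-2-c\theta/2.
\]
This inequality is linear in $\theta$. It fails at $\theta=0$. It also fails at $\theta=0.3$, where its left side is positive and its right side is $0.85c-2<0$. So it fails on the whole interval.
\item $0.3\le\theta\le0.4$. The term $2\gamma$ in \eqref{eq:B} gives $\sigma(2-(2+c)\theta)\le3c-4-c\theta/2$. The coefficient of $\sigma$ is positive, and $\sigma=\beta/\theta\ge\mu-1/\theta$. Hence
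\[
\varphi(\theta):=(\mu-1/\theta)(2-(2+c)\theta)-(3c-4-c\theta/2)\le0.
\]
The function $\varphi$ is concave, as it is an affine function minus $2/\theta$. However, $\varphi(0.3)>\frac{11}3\cdot\frac34-2.42>0$ and $\varphi(0.4)=\Delta/(5(c-2))>0$, a contradiction.
\item $\theta\ge0.4$. Then $\beta\ge0.4\mu-1=(10-4c)/(5(c-2))$. The term $3\beta$ in \eqref{eq:B} gives $(3-c)\beta\le3c-4-c\theta/2\le(14c-20)/5$. Together these imply $\Delta\le0$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:lbgen}
Fix $K$. If a deterministic online algorithm satisfies $ALG(I)\le c_0\,OPT(I)+C_0$ for a constant $C_0$ and all inputs with arbitrary release dates and processing times, then $c_0\ge c^\star$.
\end{theorem}
\begin{proof}
Suppose that $c_0<c^\star$. We may assume that $c_0>2$. Choose an integer $m\ge2$ such that, with $\delta=1/m$, we have $c:=c_0(1+\delta)/(1-\delta)<c^\star$.

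\emph{The input.} All jobs have processing time $m-1$, and they are released at distinct multiples of $m$, in rounds. Round $i$ begins at $t_i$, where $t_1=0$. We release jobs at $t_i,t_i+m,t_i+2m,\dots$ until the algorithm replenishes. Let $u_i$ be the first multiple of $m$ strictly after this replenishment. We release one more job at $u_i$, and then wait until the algorithm replenishes at or after $u_i$. The first multiple of $m$ strictly after this second replenishment is $t_{i+1}$.

Both replenishments must occur. Otherwise we could end the input with a job at a very late time $t$, so that the algorithm pays $t-O(1)$, while the optimum is $O(\sqrt t)$ by Lemma~\ref{lem:opt}.

Put $b_i=u_i-t_i$ and $f_i=t_{i+1}-u_i$. The jobs released at $t_i$ and at $u_i$ have delays of at least $b_i-m$ and $f_i-m$, respectively. Let $N_i(x)$ be the least number of intervals $[t,t+x)$ that cover the release dates of the first $i$ rounds.

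\emph{Two ways to stop.} The input $J_i(y)$ ends at $u_i$, and the processing time of its last job is changed to $y$. The jobs released in $[t_i,u_i)$ have a total processing time of $(1-\delta)b_i$. Observation~\ref{obs:flow}, and Lemma~\ref{lem:long} with $\varepsilon=\delta$ and $C=m$, give
\[
ALG(J_i(y))\ge2Ki+(1-\delta)b_i+y-O(1),\qquad OPT(J_i(y))\le(1+\delta)y+KN_i(y)+O(1).
\]
The input $J'_i$ ends with the unchanged job released at $t_{i+1}$. We have $L(J_i')\le m$, so for every $x>0$,
\[
ALG(J'_i)\ge2Ki+f_i-O(1),\qquad OPT(J'_i)\le x+KN_i(x)+O(1).
\]

Let $\ell_i=\max_{l\le i}\max\{b_l,f_l\}$. Then $ALG(J_i')\ge\ell_i-m$. Since $t_{i+1}\le2i\ell_i$, Lemma~\ref{lem:opt} gives $OPT(J'_i)=O(\sqrt{i\ell_i})$. It follows that $\ell_i=O(i)$. Thus the numbers
\[
\beta=\limsup_{i\to\infty}\frac{b_i}{Ki},\qquad\gamma=\limsup_{i\to\infty}\frac{f_i}{Ki},\qquad\nu(\xi)=\limsup_{i\to\infty}\frac{N_i(\xi Ki)}{i}\quad(\xi>0)
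\]
are finite. Apply the assumed guarantee to $J_i(\lceil\xi Ki\rceil)$ along a subsequence that attains $\beta$, and to $J'_i$, with $x=\xi Ki$, along one that attains $\gamma$. After dividing by $Ki$, the choice of $c$ yields
\begin{equation}\label{eq:two}
2+\max\{\beta+\xi,\gamma\}\le c\,(\xi+\nu(\xi))\quad\text{for every }\xi>0.
\end{equation}

\emph{Three covers.} Take $\beta'>\beta$ and $\gamma'>\gamma$, and let $\sigma'=\beta'+\gamma'$ and $\theta'=\beta'/\sigma'$. For all large $l$ we have $b_l<\beta'Kl$ and $f_l<\gamma'Kl$. Hence $t_{l+1}\le\sigma'Kl^2/2+O(l)$.
\begin{enumerate}
\item Covering all of $[0,t_{i+1}]$ by intervals of length $Ki$ shows that $\nu(1)\le\sigma'/2$.
\item With intervals of length $\beta'Ki$, we cover the whole time span of the first $\lfloor\theta'i\rfloor$ rounds by $\theta'i/2+O(1)$ intervals. For large $i$, the release dates of each later round $l\le i$ fit into one interval, because they lie in $[t_l,u_l]$. Thus $\nu(\beta')\le1-\theta'/2$.
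\item With intervals of length $\beta'Ki/2$, the previous item shows that the first $\lfloor i/2\rfloor$ rounds need at most $(1-\theta'/2+o(1))\,i/2$ intervals. Each remaining round needs at most two. Thus $\nu(\beta'/2)\le3/2-\theta'/4$.
\end{enumerate}
We substitute these bounds into \eqref{eq:two}, and let $\beta'\to\beta$ and $\gamma'\to\gamma$. The first bound gives $3\le c(1+\sigma/2)$ for $\sigma=\beta+\gamma$, so $\sigma\ge6/c-2>4/5$. In particular, $\theta'\to\theta=\beta/\sigma$. The second bound then gives \eqref{eq:A}, and the third gives \eqref{eq:B}. This contradicts Lemma~\ref{lem:alg}.
\end{proof}

Replacing each job $j$ by $p_j$ unit jobs released at $r_j$ does not change the value of \eqref{eq:flow}. So Theorem~\ref{thm:lbgen} also holds for unit jobs that may share release dates. The assumption of distinct release dates in the 2-competitiveness theorem of \citet{gkt} therefore cannot be dropped, whichever deterministic algorithm is used.

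\section{Conclusions}\label{sec:concl}
For unit jobs, the best asymptotic ratio is $\sqrt2$ on $p$-regular input, and it is $3/2$ on random input with the worst distribution. With arbitrary processing times, both values become 2 (for $p\ge2$), and on general input every deterministic algorithm has a ratio above $2.13$.

The bound $3/2$ concerns the upper limit of the ratio along almost every sequence. We do not know whether the ratio of the expected costs can be kept at $\sqrt2+o(1)$ for every distribution. The covers used in Theorem~\ref{thm:lbgen} were chosen for simplicity, so its constant can probably be raised. It would also be interesting to find the best ratio for random input with several resources.

\begin{thebibliography}{9}

\bibitem[Albers and Bals(2005)]{albers}
S.~Albers and H.~Bals.
\newblock Dynamic TCP acknowledgment: Penalizing long delays.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 19(4):938--951, 2005.

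\bibitem[Bhore et~al.(2026)]{bhore}
S.~Bhore, M.~Paw{\l}owski, and S.~W. Umboh.
\newblock Online TCP acknowledgment under general delays.
\newblock In \emph{APPROX/RANDOM}, 2026. arXiv:2604.13428.

\bibitem[Dooly et~al.(2001)]{dooly}
D.~R. Dooly, S.~A. Goldman, and S.~D. Scott.
\newblock On-line analysis of the TCP acknowledgment delay problem.
\newblock \emph{Journal of the ACM}, 48(2):243--273, 2001.

\bibitem[Feller(1971)]{feller}
W.~Feller.
\newblock \emph{An Introduction to Probability Theory and Its Applications}, volume~II.
\newblock Wiley, second edition, 1971.

\bibitem[Gy\"orgyi et~al.(2022)]{gkt}
P.~Gy\"orgyi, T.~Kis, and T.~Tam\'asi.
\newblock An online joint replenishment problem combined with single machine scheduling.
\newblock arXiv:2208.02748, 2022.

\bibitem[Gy\"orgyi et~al.(2023)]{gktb}
P.~Gy\"orgyi, T.~Kis, T.~Tam\'asi, and J.~B\'ek\'esi.
\newblock Joint replenishment meets scheduling.
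\newblock \emph{Journal of Scheduling}, 26(1), 2023. arXiv:2104.09178.

\bibitem[Lotker et~al.(2012)]{lotker}
Z.~Lotker, B.~Patt-Shamir, and D.~Rawitz.
\newblock Rent, lease, or buy: Randomized algorithms for multislope ski rental.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 26(2):718--736, 2012.

\bibitem[Lu et~al.(2026a)]{lu-stoch}
T.~Lu, R.~Ren, and S.~Liu.
\newblock Stochastic aggregation with prescribed resources and additive delay.
\newblock arXiv:2611.13757, 2026.

\bibitem[Lu et~al.(2026b)]{lu-batch}
T.~Lu, R.~Ren, and S.~Liu.
\newblock Online network design with batch processing.
\newblock arXiv:2611.33678, 2026.

\end{thebibliography}

\end{document}
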